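# Relay: The Exact Rollout Complexity of KL-Regularized RL with Stochastic Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

With deterministic transitions, the optimal KL-regularized value is an average over rollouts of the reference policy, and the number of rollouts needed does not depend on the horizon $H$. We determine exactly what replaces this fact when transitions are random. Our method, Relay, turns a problem with reward range $B$ into one with the same optimal policy and an explicit smaller range $\Psi(B)$. It adds one bit to the state, which passes control between two existing guidance rules, CD and $Q\sharp$. Iterating expresses the optimal value as a series of success probabilities. We prove that no algorithm does better. With $H^a$ rollouts, for any non-integer $a>0$, the minimax suboptimality converges to the iterate $\Psi^{\lceil a\rceil}(B)$, and the minimax error in the optimal value converges to half of it. The optimal scaling law is therefore a staircase with explicit heights and a step at each integer power of the horizon. The result on values also covers zero-sum games and robust MDPs.

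## 1 Introduction

KL-regularized reinforcement learning (RL) seeks high reward near a reference policy $\pi^{\rm ref}$. If transitions are deterministic, the optimal value is $\eta\ln\mathbb E_{\pi^{\rm ref}}e^{R/\eta}$, where $R$ is the return and $\eta$ is the regularization strength. Zhou et al. [1] build $Q\sharp$ on this formula: they learn the return distribution of $\pi^{\rm ref}$ from rollouts and use it to guide generation. They name stochastic transitions as the limit of the approach, and expect temporal-difference (TD) learning to be needed beyond it. Any agent that deals with users, tools or opponents is beyond that limit.

In a stochastic environment, both existing rollout targets are wrong. Controlled decoding (CD) [2, 3] uses the mean return, which is too low because it ignores later improvements. The target of $Q\sharp$ is too high because it treats luck as a choice. We ask how well *any* algorithm can do with a given number of rollouts.

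The answer depends on one function. For returns in $[0,B]$, the largest possible gap between the two targets is
$$\Psi(B)=\eta\,(t-1-\ln t),\qquad t=\frac{B/\eta}{e^{B/\eta}-1}.\tag{1}$$
Put $B_0=B$ and $B_{j+1}=\Psi(B_j)$. Our contributions are:

1. **An exact identity.** A randomized relay between CD and $Q\sharp$ reduces the range from $B$ to $\Psi(B)$ and preserves the optimal policy (Theorem 1). The deterministic formula is its degenerate case.
2. **A lower bound for all adaptive algorithms.** With $H^{k+1}/\mathrm{polylog}\,H$ rollouts, the worst-case suboptimality is at least $B_{k+1}-o(1)$, even if the transitions are known (Theorem 2).
3. **A matching algorithm.** Suboptimality $B_{k+1}+o(1)$ is attained with $H^k\,\mathrm{polylog}\,H$ rollouts, whatever the numbers of states and actions (Theorem 3).

The table shows the resulting limits for $B=1$ and $\eta=0.1$, the default setting in [1].

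| Rollouts $H^a$ | $0<a<1$ | $1<a<2$ | $2<a<3$ | $3<a<4$ | $4<a<5$ |
|---|---|---|---|---|---|
| Minimax suboptimality | 0.670 | 0.380 | 0.153 | 0.028 | 0.001 |

## 2 Method

### 2.1 Preliminaries

An *instance* of depth $H$ is a finite graph with layers $0,\dots,H$ and root $x_0$. Each nonterminal node $x$ has a reference kernel $\rho(\cdot\mid x)$ on the next layer and a visible *type* $\alpha(x)\in[\alpha_-,\alpha_+]$. Terminal nodes have rewards $R\in[0,B]$. Let $\phi_\alpha(t)=(e^{\alpha t}-1)/\alpha$, with $\phi_0(t)=t$. The backup $T$ is defined by
$$\phi_{\alpha(x)}(Tf(x))=\mathbb E_{x'\sim\rho(\cdot\mid x)}\,\phi_{\alpha(x)}(f(x')).$$
It is monotone in $f$ and in $\alpha(x)$, and it commutes with adding constants. The value $V$ equals $R$ at terminal nodes and satisfies $V=TV$ elsewhere.

In a **KL-regularized MDP**, states have type $1/\eta$ and kernel $\pi^{\rm ref}$. State-action pairs have type $0$ and move by the transition kernel. Then $V$ is $V^{\star,\eta}$ on states and $Q^{\star,\eta}$ on pairs, and the depth is twice the usual horizon. Taking nodes to be histories allows intermediate rewards with total in $[0,B]$.

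Let $P_\rho$ be the reference path law. A policy induces a path law $P$ that is *admissible*, meaning that it moves by $\rho$ at type-$0$ nodes, conditionally on the past. Its value is
$$J(P)=\mathbb E_PR-\eta\,\mathrm{KL}(P\,\|\,P_\rho),$$
and $V(x_0)=\max_PJ(P)$.

Other intervals of types give other models. A **turn-based zero-sum game** has types in $[-1/\eta,1/\eta]$. A **robust MDP**, whose adversary pays $\tau$ times a KL penalty to alter transitions, has types in $[-1/\tau,1/\eta]$.

**Rollouts.** A rollout starts at any node seen so far, follows $\rho$, and returns the path and its reward. We study two minimax quantities, over algorithms that use at most $n$ rollouts in expectation on every instance.

- $\mathrm{Est}(H,n)$ is the least worst-case value of $\mathbb E|\hat V-V(x_0)|$.
- $\mathrm{Gap}(H,n)$, for MDPs, is the least worst-case value of $V(x_0)-J(P)$. Here $P$ is the path law of a planner that acts in one real episode and may request rollouts between its moves.

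**The range map.** Let
$$u_\alpha(q;B)=\alpha^{-1}\ln\big(1+q(e^{\alpha B}-1)\big),\qquad u_0(q;B)=qB.$$
This is the backup of a reward equal to $B$ with probability $q$ and to $0$ otherwise. Define
$$\Psi(B)=\max_{q\in[0,1]}\big[u_{\alpha_+}(q;B)-u_{\alpha_-}(q;B)\big],\qquad B_j=\Psi^j(B).$$
If $\alpha_-<\alpha_+$, then $\Psi$ is continuous and $0<\Psi(B)<B$. Hence the $B_j$ are positive and decrease to $0$. For MDPs, $\Psi$ is given by (1). For the games above, $\Psi(B)=2\eta\ln\cosh(B/2\eta)$.

**Binary rewards.** Replace each terminal node of reward $R$ by a node of type $\alpha_-$ that pays $B$ with probability $q$ and $0$ otherwise, where $u_{\alpha_-}(q;B)=R$. This preserves all values and adds one layer. We may thus assume $R\in\{0,B\}$.

Let $p(x)$ be the probability that a rollout from $x$ earns $B$. Fix $\Delta\ge\Psi(B)$ and set
$$S_0(x)=u_{\alpha_-}(p(x);B),\qquad S_1(x)=u_{\alpha_+}(p(x);B)-\Delta .$$
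The subtraction puts the optimistic target *below* the pessimistic one.

**Theorem 1 (Relay identity).** *There is a kernel $\nu(b'\mid x,b)$ on bits such that, at every nonterminal $x$ and with $\alpha=\alpha(x)$,*
$$\phi_\alpha(S_b(x))=\sum_{b'}\nu(b'\mid x,b)\,\phi_\alpha(TS_{b'}(x)).\tag{2}$$
*Let $M'$ be the instance on nodes $(x,b)$ with root $(x_0,0)$, types $\alpha(x)$, terminal reward $\Delta b$, and kernel*
$$\rho'(x',b'\mid x,b)=\nu(b'\mid x,b)\,\rho(x'\mid x)\,e^{\alpha(S_{b'}(x')-S_b(x))}.$$
*Its value is $V'(x,b)=V(x)-S_b(x)$. Its optimal kernel moves $x$ exactly as the original optimal kernel does.*

*Proof.* Write $\phi_\alpha(S_b(x))=f_b(p(x))$. Since $u_c''=-c\,(u_c')^2$, the function $f_0$ is convex and $f_1$ is concave. Also $p$ is a martingale under $\rho$. Jensen's inequality and the choice of $\Delta$ give
$$TS_1\le S_1\le S_0\le TS_0,$$
so (2) has a solution. If the four numbers coincide, keep the bit.

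Equation (2) shows that $\rho'$ is a probability kernel. At terminal nodes, $R-S_b=\Delta b$. For $\alpha\ne0$,
$$\sum_{x',b'}\rho'(x',b'\mid x,b)\,e^{\alpha(V(x')-S_{b'}(x'))}=e^{\alpha(V(x)-S_b(x))}.$$
For $\alpha=0$, (2) gives the corresponding equality of means. Thus $V-S_b$ solves the recursion of $M'$. The optimal kernel is proportional to $\rho'e^{\alpha V'}$, and hence to $\nu\rho\,e^{\alpha V}$. ∎

The new instance is again binary and has the same depth. Iterate with $\Delta=B_1,B_2,\dots$, and let $p_j(x)$ be the success probability of the $j$-th instance from $(x,0,\dots,0)$. Then
$$V(x)=\sum_{j\ge0}u_{\alpha_-}(p_j(x);B_j),\qquad\text{which for MDPs is}\qquad V(x)=\sum_{j\ge0}B_j\,p_j(x).\tag{3}$$
The remainder after $k$ terms lies in $[0,B_k]$.

A deterministic MDP has $\alpha_-=\alpha_+=1/\eta$, because a node with one child can be given any type. Then $\Psi=0$, and (3) is the formula used in [1].

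### 2.2 Algorithm Relay

Estimating $\nu$ accurately at every step would be too expensive. We only need to *sample* the bit, and Lemma 5 does this with $O(\ln^2H)$ rollouts.

> **Algorithm 1 (Relay).** Input: levels $k$, slack $\kappa>0$, tolerance $\gamma>0$.
>
> 1. Let $M_0$ be the binary instance and $\Delta_0=B$.
> 2. For $j=0,\dots,k-1$, set $\Delta_{j+1}=\Psi(\Delta_j)+\kappa$. Let $M_{j+1}$ be the approximate relay of $M_j$ from Lemma 5, simulated on demand.
> 3. *To estimate:* estimate the root success probability of each $M_j$ by its empirical frequency $\hat p_j$, and output
> $$\sum_{j<k}u_{\alpha_-}(\hat p_j;\Delta_j)+\tfrac12(u_{\alpha_-}+u_{\alpha_+})(\hat p_k;\Delta_k).$$
> 4. *To act in an MDP:* follow the reference kernel of $M_k$. At type-$0$ nodes, sample the bits and let the environment supply the next state.

**Comparison with CD and $Q\sharp$.** In an MDP with binary rewards, the tilt $e^{S_0/\eta}$ is that of CD, and $e^{S_1/\eta}$ is that of $Q\sharp$. At states, $TS_1=S_1$, so control can only pass from CD to $Q\sharp$. At transitions, $TS_0=S_0$, so it can only pass back. The new reward records which rule holds control at the end.

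**Relation to TD learning.** Each $p_j$ is the regression function of a binary label observed at the end of a rollout. Its target is fixed once the earlier levels are fixed.

## 3 Theory

From now on, $\alpha_-<\alpha_+$ and $B$ are fixed, and $H\to\infty$. Statements about $\mathrm{Gap}$ concern MDPs. The proofs are in Appendix B.

### 3.1 Every rollout method is limited by $\Psi$

**Theorem 2.** *For every integer $K\ge1$ there is $c$ such that, if $n\le H^K/\ln^cH$, then*
$$\liminf_{H\to\infty}\mathrm{Est}(H,n)\ge B_K/2,\qquad\liminf_{H\to\infty}\mathrm{Gap}(H,n)\ge B_K .$$
*This holds on a known tree with at most two equally likely children per node and deterministic rewards in $\{0,B\}$, even if the algorithm may query the reward of any leaf.*

In the hard instance, a hidden random walk decides which of two sub-instances is reached. Either the agent's actions or the environment's coins drive the walk. If the sub-instances differ in value by $B_{j-1}$, these two cases differ by $B_j$. The main step shows that each such level divides the Fisher information per query by $H$, up to logarithms, for every adaptive strategy.

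### 3.2 Performance Guarantee for Relay

**Theorem 3.** *Fix $k\ge0$ and $\varepsilon>0$. With suitable $\kappa$ and $\gamma$, Algorithm 1 uses $O(H^k\ln^{2k}H)$ rollouts in expectation and satisfies*
$$\mathbb E|\hat V-V(x_0)|\le B_{k+1}/2+\varepsilon,\qquad V(x_0)-J(P)\le B_{k+1}+\varepsilon .$$
*The hidden constant depends only on $\alpha_\pm$, $B$, $k$ and $\varepsilon$.*

Combining the two theorems gives our main result.

**Theorem 4 (Staircase law).** *For every $k\ge0$ there is $c$ such that, whenever $H^k\ln^cH\le n\le H^{k+1}/\ln^cH$,*
$$\lim_{H\to\infty}\mathrm{Est}(H,n)=\tfrac12\Psi^{k+1}(B),\qquad\lim_{H\to\infty}\mathrm{Gap}(H,n)=\Psi^{k+1}(B).$$
*In particular, for $k\ge1$ and $B_{k+1}<\varepsilon<B_k$, acting $\varepsilon$-optimally takes $\tilde\Theta(H^k)$ rollouts. So does estimating the value to within $\varepsilon/2$.*

**Small budgets.** The reference policy is always $B_1$-optimal. With $H^{1-\delta}$ rollouts, for any fixed $\delta>0$, no planner improves on that guarantee in the limit. In a deterministic MDP, by contrast, rejection sampling is exactly optimal with at most $e^{B/\eta}$ expected rollouts. A single relay, at $O(\ln^2H)$ rollouts per step, is asymptotically minimax among all planners with budget $H^{2-\delta}$.

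**Monte Carlo targets.** Suppose that a label for $Q^{\star,\eta}$ is computed from rollouts alone. Say it has bias at most a fixed $\varepsilon<B_K/2$, variance at most $v$, and expected cost $N$. Averaging $O(1+v)$ labels and applying Theorem 2 gives $(1+v)N=\tilde\Omega(H^K)$. Since every $B_K$ is positive, no unbiased label has both polynomial cost and polynomial variance. This gives a precise form to the limitation anticipated in [1].

## 4 Limitations & Conclusion

Our limits hold at fixed reward range and temperature. We have not optimized the constants, and we do not resolve budgets within a polylogarithmic factor of an integer power of $H$. For games and robust MDPs we treat values only. The lower bound concerns algorithms with no prior knowledge of the reward, so it does not exclude cheaper learning with a good function class. We prove no guarantee for fitting the $p_j$ with such a class.

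Within this model, a single scalar map describes the problem. It gives a formula for the value, an algorithm, and the exact worst-case return on every polynomial budget of non-integer degree.

## A Related Works

**Guided generation.** The deterministic formula comes from linearly solvable control [4]. Its optimism under random transitions is well known [5]. Recent bounds for inference-time search [6, 7] concern sampling a tilted distribution with an approximate value function. Here no value function is supplied, and the agent cannot reject the environment's moves.

**Planning.** Sparse sampling [8] is independent of the number of states but exponential in the horizon. SmoothCruiser [9] attains $\tilde O(\varepsilon^{-4})$ for regularized MDPs and games at a fixed discount factor; see also [10]. Nested multilevel estimators [11] treat the depth as fixed. Sharp tabular rates [12] scale with the number of state-action pairs. None of these determines the dependence on the horizon for arbitrary state spaces.

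The closest work in spirit is that of Chen and Goldberg [13]. They expand an optimal stopping value as a series whose $k$-th term needs $k$ levels of nesting, and bound the remainder by iterating a scalar map. Their reduction differs from ours, and their lower bound on the convergence rate concerns that series rather than all algorithms.

**Techniques.** The function (1) is $\eta$ times the logarithm of Specht's ratio [14]. Subtracting a potential is reward shaping [15] combined with a Doob transform. Our sampler uses Bernoulli factories [16, 17] and a random precision level, as in [18]. Lemma 6 is a discrete estimate of BMO type [19]. Tracking information per query through a composition is in the spirit of [20].

## B Proofs

Rescale the rewards so that $|\alpha_\pm|\le1$; for MDPs, take $\eta=1$. We use the Donsker–Varadhan inequality
$$\mathbb E_PY\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^Y.$$

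### B.1 Proof of Theorem 3

For a binary instance, put $\sigma^2(x)=\mathrm{Var}_{x'\sim\rho(\cdot\mid x)}\,p(x')$. Sums $\sum\sigma^2$ run along a path. In this subsection, $C$ may depend on $\alpha_\pm$, $B$, $k$ and $\kappa$, but not on $H$ or $\gamma$.

*Proof of Theorem 3.* Choose $\kappa$ so that $\Psi(\Delta_k)\le B_{k+1}+\varepsilon/2$. This is possible by continuity. We take $\gamma$ small afterwards.

*Cost.* By Lemma 5, a rollout of $M_{j+1}$ uses $O(H\ln^2H)$ rollouts of $M_j$ in expectation, from any starting node. So a rollout of $M_k$ costs $O(H^k\ln^{2k}H)$, and so does a real episode.

*One level.* Write $M=M_j$, $\hat M=M_{j+1}$, $z=(x,b)$ and $S(z)=S_b(x)$. Let $\hat T$ be the backup with kernel $\hat\nu\otimes\rho$, and let $e=\hat TS-S$. By (2) and Lemma 5,
$$|e(z)|\le t\,(\sigma^2(x)+1/H),\qquad t=C\gamma.\tag{4}$$
The function $W=V_{j+1}+S$ equals $R$ at terminal nodes and satisfies $W=\hat TW-e$ elsewhere. By monotonicity and backward induction, it lies between the values of $M$ with running rewards $\pm t(\sigma^2+1/H)$. Writing $V_j$ and $p_j$ now for the quantities at the root of $M_j$, Lemma 6(b) gives
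$$|V_j-u_{\alpha_-}(p_j;\Delta_j)-V_{j+1}|\le C\gamma.\tag{5}$$

*Estimation.* The value $V_k$ lies between $u_{\alpha_-}(p_k;\Delta_k)$ and $u_{\alpha_+}(p_k;\Delta_k)$, which differ by at most $\Psi(\Delta_k)$. Estimate each $p_j$ from $\lceil\gamma^{-2}\rceil$ rollouts of $M_j$. Summing (5) bounds the expected error by $\Psi(\Delta_k)/2+C\gamma$.

*Acting.* Let $P_k$ be the reference law of $M_k$, and let $P_j$ be its projection onto $M_j$. Each $P_j$ is admissible, since at type-$0$ nodes the move is independent of the added bits. Put $J_j=J(P_j)$. Then $J_k=\Delta_kp_k\ge V_k-\Psi(\Delta_k)$, and $J_k\ge0$.

At type-$1$ nodes, the log density of $\hat\rho$ relative to $\hat\nu\otimes\rho$ is $S(z')-\hat TS(z)$. At type-$0$ nodes, the two kernels agree and this expression has conditional mean zero. Telescoping gives
$$\mathrm{KL}(P_{j+1}\|P_{\hat\nu\otimes\rho})=\mathrm{KL}(P_{j+1}\|P_{\hat\rho})+\mathbb E S(z_H)-S(z_0)-\mathbb E\textstyle\sum e .$$
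By data processing, the left side is at least $\mathrm{KL}(P_j\|P_\rho)$. Since $R-S(z_H)$ is the reward of $\hat M$, we get
$$J_j\ge\Delta_jp_j+J_{j+1}+\mathbb E\textstyle\sum e .$$
By (4) and Lemma 6(a),
$$\mathbb E\textstyle\sum|e|\le C\gamma\,(1+\mathrm{KL}(P_j\|P_\rho))\le C\gamma\,(1+\Delta_j-J_j).$$
If $J_{j+1}\ge-1$ and $\gamma$ is small, rearranging gives $J_j\ge\Delta_jp_j+J_{j+1}-C\gamma$. Downward induction maintains the condition $J_j\ge-1$. Comparing with (5) yields $V_0-J_0\le\Psi(\Delta_k)+C\gamma$. ∎

**Lemma 5 (Simulation).** *Let $\Delta=\Psi(B)+\kappa$ with $\kappa>0$, and let $\gamma$ be small. There is a kernel $\hat\nu$ with*
$$|\hat\nu-\nu|\le C\gamma\,(\sigma^2(x)+1/H)$$
*such that both $\hat\nu$ and $\hat\rho\propto\hat\nu\,\rho\,e^{\alpha S_{b'}(x')}$ can be sampled exactly, using $O_\gamma(\ln^2H)$ rollouts in expectation. The approximate relay is $M'$ with $\hat\rho$ in place of $\rho'$.*

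*Proof.* Write $p=p(x)$ and $p'=p(x')$. With $f_b$ as in Theorem 1, let
$$G_b(p,p')=|f_b(p')-f_b(p)-f_b'(p)(p'-p)|/C_0,$$
where $C_0$ is chosen so that $G_b\le1$. Put $m_b=\mathbb E_{x'}G_b(p,p')\le C\sigma^2$ and $w=f_0-f_1$. The function $w$ is bounded below by a positive constant on $[0,1]$. By (2), the probability of leaving bit $b$ is
$$F_b(p,m_0,m_1)=m_b\,F(p,m_0,m_1),\qquad F=\frac{C_0}{w(p)+C_0m_0+C_0m_1}.$$
On $[0,1]^3$, the function $F$ is Lipschitz and $F_b\in[0,1]$.

*A coin for $m_b$.* Draw $x'$ from $\rho$, and draw $U$ uniformly from $[0,1]$. If $U<\gamma/H$, output $0$. Otherwise, estimate each of $p$ and $p'$ from $\lceil\ln(4H/\gamma)/(\gamma^2U)\rceil$ rollouts, and output $\mathbf 1\{U\le G_b(\hat p,\hat p')\}$. Integrating over $U$ bounds the expected cost by $O_\gamma(\ln^2H)$.

By Hoeffding's inequality, both estimation errors are at most $\gamma\sqrt U$, except with probability $\gamma/H$. Let $d=|p'-p|$. Taylor's formula writes $G_b$ as $d^2$ times a Lipschitz function, so
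$$|G_b(\hat p,\hat p')-G_b(p,p')|\le C(d\gamma\sqrt U+\gamma^2U)\le C\gamma(d^2+U).$$
The output can then differ from $\mathbf 1\{U\le G_b(p,p')\}$ only if $|U-G_b(p,p')|\le C\gamma(d^2+U)$. For small $\gamma$, this confines $U$ to an interval of length $C\gamma d^2$. Hence the coin has a mean $\hat m_b$ with $|\hat m_b-m_b|\le C\gamma(\sigma^2+1/H)$.

*The switch.* Flip $N=\lceil\gamma^{-2}\rceil$ independent coins for each of $p$, $\hat m_0$ and $\hat m_1$, and let $\bar Y$ be the vector of averages. Leave bit $b$ with probability $F_b(\bar Y)$. By exchangeability,
$$\mathbb EF_b(\bar Y)=\hat m_b\,\mathbb E[F(\bar Y)\mid\text{the first }\hat m_b\text{-coin is }1]=\hat m_b\big(F(p,\hat m_0,\hat m_1)+O(\gamma)\big).$$
This gives the bound on $\hat\nu$.

*The tilt.* Propose $(b',x')$ from $\hat\nu\otimes\rho$ and accept with probability proportional to $e^{\alpha S_{b'}(x')}$. Up to a known constant, this weight is $e^{\alpha Bp'}$ or $(1-\lambda y)^r$. Here $y\in\{p',1-p'\}$, the number $\lambda\in(0,1)$ is fixed, and $r$ is bounded.

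Each such function is proportional to a product of boundedly many factors $\mathbb E(p')^{N'}$ or $\mathbb E(1-p')^{N'}$. For the exponential, take $N'$ Poisson. For $1-\lambda y$, take it Bernoulli. For a negative power of $1-\lambda y$, take it negative binomial. Every real power is a nonnegative integer power times a nonpositive power.

Each factor is the probability that $N'$ rollouts from $x'$ all succeed, or that they all fail. The mean of $N'$ is bounded, and $\Pr(N'=0)$ is bounded below. Thus $O(1)$ proposals suffice in expectation. ∎

**Lemma 6 (Stability).** *The following hold uniformly over instances and depths.*

*(a) In a binary instance, every path law $P$ satisfies $\mathbb E_P\sum\sigma^2\le2\,\mathrm{KL}(P\|P_\rho)+2\ln2$.*

*(b) For small $|t|$, adding the running reward $t\sigma^2$ changes the value by at most $C|t|$.*

*(c) For terminal rewards $R,R'$ in $[0,B]$, the root values differ by at most $\omega(\mathbb E_\rho|R-R'|)$, for a bounded function $\omega$ with $\omega(s)\to0$ as $s\to0$.*

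*Proof.* We have $\mathbb E_\rho[2-p'^2]=2-p^2-\sigma^2\le(2-p^2)e^{-\sigma^2/2}$. Therefore, from any node,
$$\mathbb E_\rho\exp\big(\tfrac12\textstyle\sum\sigma^2\big)\le2.\tag{6}$$
Donsker–Varadhan gives (a).

Next, suppose $W=r+TW$ and $|W|\le B+1$. Put $\delta=W(x')-TW(x)$, and let $P^W$ be the path law with kernels $\pi=\rho e^{\alpha\delta}$. We claim that
$$\mathrm{KL}(P^W\|P_\rho)\le C\big(1+\mathbb E_{P^W}\textstyle\sum|r|\big).\tag{7}$$
If $\alpha\ne0$ then $\mathbb E_\pi e^{-\alpha\delta}=1$, and if $\alpha=0$ then $\mathbb E_\pi\delta=0$. Since $|\alpha|\le1$, Jensen's inequality gives $\mathbb E_\pi e^\delta\ge1$ in either case. Hence $\mathbb E_\pi e^{2\delta}-1\ge\mathbb E_\pi(e^\delta-1)^2$. It follows that
$$\mathrm{KL}(\pi\|\rho)=\mathbb E_\pi[e^{-\alpha\delta}-1+\alpha\delta]\le C\,\mathbb E_\pi\delta^2\le C'\big(\mathbb E_\pi e^{2W(x')}-e^{2W(x)}\big)+C''|r(x)|.$$
Summing along the path proves (7).

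For (b), let $W_t$ be the perturbed value. Compare every backup with those of types $\pm1$. By (6), $-\ln2\le W_t\le B+\ln2$ for $|t|\le1/2$. Differentiating the recursion gives $\partial_tW_t(x_0)=Z_t$, where $Z_t=\mathbb E_{P^{W_t}}\sum\sigma^2$. By (a) and (7), $Z_t\le C(1+|t|Z_t)$. So $Z_t\le2C$ for small $|t|$.

For (c), interpolate linearly between $R$ and $R'$. The derivative of the value is $\mathbb E_{P^W}(R'-R)$, and (7) holds with $r=0$. For every $\lambda>0$, Donsker–Varadhan bounds its absolute value by
$$C/\lambda+e^{\lambda B}\,\mathbb E_\rho|R-R'|.$$
Take the infimum over $\lambda$, capped at $B$. ∎

### B.2 Proof of Theorem 2

**The instances.** Let $m$ be large and $L=\lceil(K+4)\log_2m\rceil$. We define random instances $\mathcal G_j(\theta)$ for $0\le j\le K$ and $\theta\in[0,1]$.

The instance $\mathcal G_0(\theta)$ is a leaf. Its reward is drawn once, and equals $B$ with probability $1/L+(1-2/L)\theta$ and $0$ otherwise.

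For $j\ge1$, start with a complete binary *top tree* of depth $2mL$, with uniform kernels. Group its layers into blocks of $L$ steps. The blocks alternate between types $\alpha_+$ and $\alpha_-$, beginning with $\alpha_+$. Give each nonroot node $u$ an independent standard normal $z_u$. Set $X_{\rm root}=0$ and $X_u=X_{{\rm parent}(u)}+s_uz_u$, where
$$s_u^2=\frac1{mL^2}+\begin{cases}\theta/m&\text{if }u\text{ ends an }\alpha_+\text{ block},\\(1-\theta)/m&\text{if }u\text{ ends an }\alpha_-\text{ block},\\0&\text{otherwise.}\end{cases}$$
Let $q_j\in(0,1)$ attain the maximum defining $\Psi(B_{j-1})$, and choose $t_j$ with $\Pr(N(0,1)>t_j)=q_j$. Let $g_j:\mathbb R\to[0,1]$ be smooth, with $|g_j'|\le2L$, equal to $0$ below $t_j$ and to $1$ above $t_j+1/L$. At each bottom node $\ell$, attach a copy of $\mathcal G_{j-1}(g_j(X_\ell))$. These copies are independent given $z$.

Put $A_0=0$ and $A_j=A_{j-1}+u_{\alpha_-}(q_j;B_{j-1})$.

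**Lemma 7 (Values).** *For $\theta\in\{0,1\}$, the value of $\mathcal G_j(\theta)$ converges in $L^1$ to $A_j+\theta B_j$ as $m\to\infty$.*

*Proof.* The case $j=0$ is immediate. For $j\ge1$, split each increment into independent Gaussians according to the two terms of $s_u^2$. Write $X=X^\circ+X^*$ accordingly. At a bottom node, $X^\circ$ has variance $2/L$ and $X^*$ is standard normal. So $g_j(X_\ell)=\mathbf 1\{X^*_\ell>t_j\}$ with probability $1-o(1)$. By induction and Lemma 6(c), we may replace the value at $\ell$ by $A_{j-1}+B_{j-1}\mathbf 1\{X^*_\ell>t_j\}$, at a cost of $o(1)$ in $L^1$.

Let $c=\alpha_+$ if $\theta=1$, and $c=\alpha_-$ if $\theta=0$. Only blocks of type $c$ move $X^*$. At a block boundary that follows $i$ such blocks, consider the candidate value
$$A_{j-1}+u_c\big(\pi_i(X^*);B_{j-1}\big),\qquad\pi_i(x)=\Pr\big(x+N(0,1-i/m)>t_j\big).$$
A block of the other type backs it up exactly. A block of type $c$ backs it up to the same expression, with $\pi_i$ replaced by an average of $2^L\ge m^5$ conditionally i.i.d. variables in $[0,1]$ of mean $\pi_i$.

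There are at most $2^{2mL}$ blocks. By Hoeffding's inequality and a union bound, all these averages are within $m^{-3/2}$ of their means with probability $1-o(1)$. Backups are nonexpansive in the supremum norm, so the total error is $O(m^{-1/2})$. The root value therefore tends to $A_{j-1}+u_c(q_j;B_{j-1})=A_j+\theta B_j$. ∎

**Moment notation.** Write $Y\prec a$ if $\|Y\|_s\le(sL)^Ca$ for all $s\ge2$, where $C$ depends only on $K$. We use three rules.

- **(R1)** The relation respects products, sums, fixed positive powers and conditional expectations. It absorbs powers of $L$.
- **(R2)** The maximum of $m^{O(1)}$ variables, each $\prec a$, is $\prec a$. To see this, use the norm of order $\max(s,L)$.
- **(R3)** For a martingale $Y$ started at $0$, with quadratic variation $[Y]$, we have $Y_n\prec a$ if and only if $[Y]_n\prec a^2$.

Rule (R3) follows from Burkholder's inequality [21]: for $s\ge2$, the norms $\|Y_n\|_s$ and $\|[Y]_n^{1/2}\|_s$ are within a factor $s-1$ of each other.

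**Lemma 8 (Information).** *Let a deterministic adaptive algorithm query at most $n\le m^K$ leaves of $\mathcal G_j(\theta)$. Let $\xi=\partial_\theta\ln\Pr_\theta(\text{answers})$ be the score. Then $\xi\prec\sqrt{n/m^j}$, uniformly in $\theta$ and in the algorithm.*

*Proof.* For $j=0$, we have $|\xi|\le L$. Let $j\ge1$. Below, nodes belong to the top tree. Let $\mathcal F_t$ be the transcript of the first $t$ queries, and let $n_u(t)$ count those below $u$. Call $u$ *touched* once $n_u>0$. At most $m^{O(1)}$ nodes are touched.

*Step 1: scores of the sub-instances.* Given $z$, the likelihood is $\prod_\ell f_{\ell,t}(X_\ell)$. Here $f_{\ell,t}(x)$ is the probability of the answers below $\ell$ under $\mathcal G_{j-1}(g_j(x))$. Set
$$\chi_\ell(t)=(\ln f_{\ell,t})'(X_\ell),\qquad\Phi_u(t)=\sum_{\ell\text{ below }u}\chi_\ell(t).$$
Given $z$, the process $\chi_\ell$ is $g_j'(X_\ell)$ times the score of the sub-instance at $\ell$. It is therefore a martingale. Each query moves at most one $\chi_\ell$.

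Fix $\ell$, and condition on $z$ and on all the other sub-instances. This determines whether $\ell$ is the $i$-th bottom node touched. It also leaves a deterministic algorithm querying the sub-instance at $\ell$. By induction and (R3), for the $i$-th touched $\ell$, the quadratic variation of $\chi_\ell$ over its first $r$ queries is $\prec rm^{1-j}$. By (R2),
$$\Gamma:=\max_{\ell,t:\,n_\ell(t)>0}\frac{[\chi_\ell]_t}{n_\ell(t)}\prec m^{1-j}.$$
Thus $[\Phi_u]_t\le\Gamma n_u(t)$. Apply (R3) to $\Phi_u$ for the $i$-th touched node $u$, stopped after $r$ queries below it. Then (R2) gives
$$\max_{u,t:\,n_u(t)>0}\frac{\Phi_u(t)^2}{n_u(t)}\prec m^{1-j}.\tag{8}$$

*Step 2: posterior means.* Let $\mu_u(t)$ be the conditional mean of $z_u$, given $\mathcal F_t$ and the variables at the strict ancestors of $u$. It is zero for untouched $u$. By Gaussian integration by parts, it equals the conditional mean of $s_u\Phi_u(t)$ given the same information.

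The variable $z_u$ at the $i$-th touched node is standard normal, since the choice of that node does not depend on its subtree. At time $t$, the touched nodes and their counts are $\mathcal F_t$-measurable. Using $s_u^2\le2/m$, conditional Jensen, (8) and (R2), we obtain
$$\max_{u\text{ touched},\,t}\big(|z_u|+|\mu_u(t)|\big)\prec1,\qquad\max_{u,t:\,n_u(t)\le r}|\mu_u(t)|\prec\sqrt{r/m^j}.\tag{9}$$

*Step 3: the score.* Let $v0$ and $v1$ be the children of $v$. The variance of $X_\ell$ does not depend on $\theta$. If $\ell\ne\ell'$ have last common ancestor $v$, then $\partial_\theta\mathrm{Cov}(X_\ell,X_{\ell'})=c_v/m$, with $c_v\in\{0,1\}$. For centered Gaussians and smooth $F$ with bounded derivatives,
$$\partial_\theta\mathbb EF(X)=\tfrac12\sum_{\ell,\ell'}\partial_\theta\mathrm{Cov}(X_\ell,X_{\ell'})\,\mathbb E\,\partial_\ell\partial_{\ell'}F(X).$$
Apply this to the likelihood, then integrate by parts in $z_{v0}$ and $z_{v1}$. The result is
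$$\xi=\sum_v\frac{c_v}m\,\mathbb E[\Phi_{v0}(n)\Phi_{v1}(n)\mid\mathcal F_n]=\sum_vw_v\,\mathbb E[z_{v0}z_{v1}\mid\mathcal F_n],\tag{10}$$
where $w_v=c_v/(ms_{v0}s_{v1})\in[0,L^2]$.

*Step 4: revealing variables.* Consider any process that interleaves the queries with moves that reveal a single $z_u$. Require that moves are chosen from the transcript, and that a node is revealed only after its ancestors. The root counts as revealed.

Let $M_v$ be the conditional mean of $z_{v0}z_{v1}$ in this process. It is a martingale. The subtrees hanging off the revealed set are conditionally independent. Hence, once $v$ is revealed,
$$M_v=\hat z_{v0}\hat z_{v1},\qquad\hat z_u=\begin{cases}z_u&\text{if }u\text{ is revealed},\\\mu_u(t)&\text{otherwise.}\end{cases}$$
Each move changes at most one $M_v$ among the nodes $v$ already revealed.

Suppose we select at most $N$ nodes $v$, each at a stopping time when it is already revealed, and follow $M_v$ until a later stopping time. Suppose the largest of the resulting increments $D_v$ is $\prec a$ in absolute value. These martingales never jump together, so their quadratic variations add. Apply (R3) to each of them in order of selection, and then to their sum. This gives
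$$\sum_vw_vD_v\prec a\sqrt N.\tag{11}$$

*Step 5: summing over scales.* For $r=1,2,4,\dots$, let $\tau_v^r$ be the first time at which both children of $v$ have at least $r$ queries. If $\tau_v^r\le n$, let $y$ be the child that reached $r$ first, let $y'$ be the other, and set
$$Y_v^r=z_y\,\mu_{y'}(\tau_v^r).$$
Otherwise, set $Y_v^r=\mathbb E[z_{v0}z_{v1}\mid\mathcal F_n]$.

At most $n/r$ nodes have $\tau_v^r\le n$. Indeed, they are branching points of the tree $\{u:n_u(n)\ge r\}$, which has at most $n/r$ leaves. For $r>n$, (10) says that $\xi=\sum_vw_vY_v^r$. There are $O(L)$ scales, so it suffices to bound the first term and each successive difference, after conditioning on $\mathcal F_n$.

*The first term.* If $\tau_v^1>n$, one child is untouched and $Y_v^1=0$. For the remaining nodes, reveal all touched nodes after every query. Then $Y_v^1$ is the jump of $M_v$ at query $\tau_v^1$. By (9) and (11), $\sum_vw_vY_v^1\prec\sqrt{n/m^j}$.

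*From $r$ to $2r$.* Only nodes with $\tau_v^r\le n$ contribute. Use the process that, after each query, reveals from the top down all nodes with at least $2r$ queries. Then $v$ is revealed by the end of round $\tau_v^r$. Let $C_v$ be the value of $M_v$ at that moment.

Follow $M_v$ until query $\tau_v^{2r}$ has been answered, stopping before the reveals of that round. Its value is then $Y_v^{2r}$. If $\tau_v^{2r}>n$, follow it to the end instead; its conditional mean given $\mathcal F_n$ is then $Y_v^{2r}$. At both endpoints, one factor of $M_v$ is some $\mu_u(t)$ with $n_u(t)\le2r$. By (9) and (11), with $N=n/r$,
$$\mathbb E\Big[\sum_vw_v(Y_v^{2r}-C_v)\,\Big|\,\mathcal F_n\Big]\prec\sqrt{n/m^j}.$$

It remains to compare $C_v$ with $Y_v^r$. They are equal if $n_y(\tau_v^r)\ge2r$. Otherwise,
$$Y_v^r-C_v=\big(z_y-\mu_y(\tau_v^r)\big)\,\mu_{y'}(\tau_v^r).$$
Use a second process, which follows the same rule and also reveals $y$ at the end of round $\tau_v^r$. In the case under consideration, neither child of $v$ has been revealed before this move. The displayed difference is therefore exactly the jump of $M_v$ at that move. By (9) and (11), the weighted sum of these differences is $\prec\sqrt{n/m^j}$. This completes the induction. ∎

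*Proof of Theorem 2.* Take $m$ maximal with $4KmL\le H$, so that $m\asymp H/\ln H$. Nodes with one child can be inserted to make the types alternate and to reach depth $H$. The tree is known, so a rollout can be simulated with one leaf query.

Stop querying after $L$ times the expected budget. By Markov's inequality, this changes the algorithm's behavior with probability at most $1/L$. Write $n$ for the resulting hard budget. By choosing $c$ large, we ensure that $L^Cn/m^K\to0$ for each of the constants $C$ below. Lemma 8 and (8) extend to randomized algorithms by conditioning on their randomness.

*Estimation.* The total variation distance between the transcripts under $\mathcal G_K(0)$ and $\mathcal G_K(1)$ is at most
$$\tfrac12\int_0^1\mathbb E_\theta|\xi|\,d\theta\le L^C\sqrt{n/m^K}=o(1).$$
By Lemma 7, the two values converge to constants that are $B_K$ apart. So the expected error is at least $B_K/2-o(1)$ under one of the two priors, and hence on some instance.

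*Acting.* Use $\mathcal G_K(1)$. Let $u_1,\dots,u_{2mL}=\ell$ be the real path through the top tree, and let $T_h$ be the number of queries made before step $h$. Treat the environment's coins as part of the algorithm's randomness.

Given the transcript at $T_h$ and the variables at the ancestors, the law of $z_{u_h}$ has a density $D$ relative to $N(0,1)$. Its logarithmic derivative is a conditional mean of $s_{u_h}\Phi_{u_h}(T_h)$. The Gaussian logarithmic Sobolev inequality [22] bounds the KL divergence of this law from $N(0,1)$ by half its expectation of $((\ln D)')^2$. The chain rule and convexity of KL give
$$\mathrm{KL}\big(\mathrm{law}(z_{u_h})_h\,\big\|\,N(0,I)\big)\le\frac1m\sum_h\mathbb E\,\Phi_{u_h}(T_h)^2.\tag{12}$$

For each query, consider the first type-$0$ block that starts after it, if there is one. The real path is still above the queried leaf at the end of that block with probability at most $2^{-L}$. So, except with probability $n2^{-L}\le m^{-4}$, each query contributes at most $3L$ to
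$$N=\sum_hn_{u_h}(T_h).$$
Always $N\le2mLn$, and therefore $\|N\|_2\le5Ln$. By (8) and Cauchy–Schwarz, (12) is at most $L^Cn/m^K=o(1)$. By Pinsker's inequality, $X_\ell$ is within $o(1)$ of $N(0,1+2/L)$ in total variation.

The last block of the top tree has type $0$. With probability $1-o(1)$, the node $\ell$ was therefore untouched when that block began. For a fixed $\ell$, the event of reaching it in this way is conditionally independent of its sub-instance, given $z$. Lemma 7 now gives
$$\mathbb EV(\ell)\le A_{K-1}+q_KB_{K-1}+o(1)=A_K+o(1).$$
Since $V$ is bounded, the same estimate holds for the planner before truncation.

On every instance, $J(P)\le\mathbb E_PV(\ell)$. This follows by dropping the KL cost in the top tree and bounding the continuation by its optimum. Meanwhile, $\mathbb EV(x_0)=A_K+B_K+o(1)$. The average suboptimality is thus at least $B_K-o(1)$, and some instance attains this bound. ∎
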